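\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Minimax Rates for Circular Expectile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circular expectile is defined by cutting the circle at the antipode of the mean direction. For iid angles with a positive continuous density, estimating the cut changes only the asymptotic variance. We show that in regression it can change the rate of convergence, whatever the estimator. Let the covariate be uniform on a $d$-dimensional cube. Suppose that the conditional densities are $\beta$-H\"older in the angle, that the conditional mean resultant is $s$-H\"older, that both are bounded away from zero, and that the conditional expectile at a level $\alpha\ne1/2$ is $\gamma$-H\"older. We prove that the pointwise minimax risk has exponent
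\[
\min\left\{\frac{\gamma}{2\gamma+d},\ \Bigl(1+\frac d{2\gamma}+\frac d{2s}\Bigr)^{-1},\ \frac{(1+\beta)s}{2s+d}\right\}.
\]
Our upper and lower bounds differ by a power of $\log n$ when the third exponent is strictly smallest, and by a constant otherwise. They determine exactly when the rate for a known cut remains attainable. If the densities are only bounded and continuous, then even a constant expectile cannot be estimated faster, apart from logarithms, than the whole mean direction function.
\end{abstract}

\section{Introduction}

Nonparametric regression with an angular response usually aims at the conditional mean direction, which is estimated by smoothing the sine and cosine of the response \citep{DPT:2013}. Non-central features of the conditional distribution can be described by circular regression quantiles \citep{DPT:2016}. On the real line, the expectiles of \citet{NP:1987} are a standard alternative to quantiles. They minimize a loss that does not depend on the distribution, so a conditional expectile can be fitted without estimating any other regression function \citep{YT:1996}.

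Circular expectiles were introduced by \citet{Kl:2026}. His loss uses the order obtained by cutting the circle opposite the mean direction. He proves uniqueness and asymptotic normality at the rate $n^{-1/2}$. The estimated cut contributes a term to the influence function that is proportional to the density at the antipode, a quantity that also governs the asymptotics of intrinsic means \citep{HH:2015}. His paper ends by proposing a version with covariates.

In other problems, a rough nuisance function is known to slow down the estimation of a smooth target. Examples are variance functions \citep{WBCL:2008,SGWH:2020}, semiparametric functionals \citep{RLTV:2008,RTLV:2009} and conditional treatment effects \citep{KBRW:2024}. The lower bounds of \citet{SGWH:2020} and \citet{KBRW:2024} use designs whose support has gaps. Bounds under a uniform design are given by \citet{AL:2026} for a constant variance and by \citet{HL:2026} for treatment effects. Work on residual distribution functions, where the estimated mean appears inside an indicator, gives sufficient smoothness conditions for the rate $n^{-1/2}$ when the standardized errors are independent of the covariate \citep{MSW:2009,NV:2010}. We know of no minimax result for conditional circular expectiles.

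Here we determine how far the positive results of \citet{Kl:2026} extend to regression. For a uniform design and the H\"older classes of Definition~\ref{def:class}, the minimax exponent is the least of three numbers (Theorem~\ref{thm:main}). The first is the classical exponent of \citet{St:1980}. The second has the form found by \citet{KBRW:2024}, with nuisance smoothness $s$ and $0$; the second nuisance function is the density at the antipode. The third is caused by the jump of the identification function at the cut. Its lower bound uses moment matching, as in the estimation of nonsmooth functionals \citep{LNS:1999,CL:2011}. The main difficulty is to keep the expectile exactly constant while the mean direction varies smoothly over a design without gaps. We overcome it with an explicit family of circular densities and a random choice of the support points of the priors.

The next two subsections fix the background and notation. Section~2 states the main theorem and studies the identification function. Section~3 proves the lower bounds, and Section~4 constructs an estimator that attains the upper bound. Two proofs are deferred to the appendix.

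\subsection{Circular expectiles}

Densities on the circle are regarded as $2\pi$-periodic functions, and integrals without limits extend over one period. Let $X$ have a positive continuous density $f$ with mean resultant $\int e^{ix}f(x)\,dx=Re^{i\mu}$, $R>0$, and represent $X$ in $(\mu-\pi,\mu+\pi)$. The circular $\alpha$-expectile $\mu_\alpha$ minimizes
\[
\Ex\bigl[\,|\alpha-\I_{\{X\le\nu\}}|\,(1-\cos(X-\nu))\bigr]
\]
over $\nu$ in this interval. Passing from $X$ to $-X$ exchanges the levels $\alpha$ and $1-\alpha$. In all proofs we therefore take $\alpha<1/2$ and write $\kappa=1-2\alpha>0$. For any continuous periodic function $f$, put
\begin{equation}\label{eq:I}
I(m,\nu;f)=\alpha\int\sin(\nu-x)f(x)\,dx+\kappa\int_{m-\pi}^{\nu}\sin(\nu-x)f(x)\,dx.
\end{equation}
By Theorem~3(a) of \citet{Kl:2026}, for a density as above the minimizer $\mu_\alpha$ is unique, and it is the only zero of $I(\mu,\cdot\,;f)$ in $(\mu-\pi,\mu)$.

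\subsection{H\"older norms and notation}

For $t>0$, let $\|g\|_t$ be the maximum of the supremum norms of the partial derivatives of $g$ of order at most $\ell=\lceil t\rceil-1$ and the $(t-\ell)$-H\"older constants of those of order $\ell$. We write $\|g\|_0$ for the supremum norm and set $1/\infty=0$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $\alpha,d,\gamma,s,\beta,M$ introduced below. The sample size is always assumed large in terms of these parameters.

\section{Conditional circular expectiles}

We observe iid pairs $(Z_1,X_1),\dots,(Z_n,X_n)$. The covariate $Z$ is uniform on $[-1,1]^d$. Given $Z=z$, the angle $X$ has a continuous density $f_z$, and $f_z(x)$ is jointly measurable. Let $\rho(z)=\int e^{ix}f_z(x)\,dx$, and let $\mu(z)$ and $\mu_\alpha(z)$ be the mean direction and the $\alpha$-expectile of $f_z$.

\begin{definition}\label{def:class}
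For $\gamma\in(0,\infty]$, $s\in(0,\infty)$, $\beta\in[0,\infty)$ and $M\ge20$, the class $\mathcal F$ consists of the models satisfying
\begin{enumerate}[label=(A\arabic*)]
\item $f_z\ge1/M$ and $\|f_z\|_\beta\le M$ for every $z$;
\item $|\rho|\ge1/M$ and $\|\rho\|_s\le M$;
\item $\|e^{i\mu_\alpha}\|_\gamma\le M$ if $\gamma<\infty$, and $\mu_\alpha$ is constant if $\gamma=\infty$.
\end{enumerate}
With $\operatorname{dist}$ denoting arc distance, the minimax risk at the origin is
\[
\mathcal R_n=\inf_{\hat q}\sup_{\mathcal F}\Ex\operatorname{dist}\bigl(\hat q,\mu_\alpha(0)\bigr).
\]
\end{definition}

Condition (A2) is a smoothness assumption on the regressions of $\cos X$ and $\sin X$. Even for $\beta=0$, each $f_z$ satisfies the assumptions of the central limit theorem in \citet[Theorem~13]{Kl:2026}.

\subsection{The minimax rate}

Define
\[
r_1=\frac1{2+d/\gamma},\qquad r_2=\frac2{2+d/\gamma+d/s},\qquad r_3=\frac{1+\beta}{2+d/s}.
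\]

\begin{theorem}[Minimax rate]\label{thm:main}
Let $\alpha\in(0,1)\setminus\{1/2\}$. There is a finite $a=a(d,\beta)$ such that, for all large $n$,
\[
c\max\bigl\{n^{-r_1},\,n^{-r_2},\,n^{-r_3}(\log n)^{-a}\bigr\}\le\mathcal R_n\le Cn^{-\min\{r_1,r_2,r_3\}}.
\]
\end{theorem}

The rate $n^{-r_1}$ is minimax when the function $\mu$ is known (Remark~\ref{rem:known}). Comparing it with the other two rates gives the following consequences. The upper bound has no logarithm, so the boundary cases are included.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:main}, the following statements are true.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal R_n=O(n^{-r_1})$ if and only if
\[
\frac ds\le\min\Bigl\{2+\frac d\gamma,\ 2\beta+(1+\beta)\frac d\gamma\Bigr\}.
\]
\item For $\beta=0$ the minimax exponent is $t/(2t+d)$ with $t=\min\{s,\gamma\}$.
\item For $\gamma=\infty$, one has $\mathcal R_n=O(n^{-1/2})$ if and only if $s\min\{\beta,1\}\ge d/2$.
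\end{enumerate}
\end{corollary}

Thus, for $\beta=0$, smoothness of the expectile beyond that of the mean resultant does not improve the exponent. No finite $s$ then gives the parametric rate, even if the target is a single number. For $\beta\ge1$ one has $r_3\ge r_2$, so $\mathcal R_n\asymp n^{-\min\{r_1,r_2\}}$ and further smoothness in the angle does not help.

\subsection{Identification function}

Substituting $x=y-\pi$ in \eqref{eq:I} separates the effect of the cut:
\begin{equation}\label{eq:cut}
I(m,\nu;f)=I(0,\nu;f)+\kappa\Im\bigl(e^{i\nu}G(m;f)\bigr),\qquad
G(m;f)=\int_0^me^{-iy}f(\pi+y)\,dy.
\end{equation}
We also need a uniform bound on the slope at the root.

\begin{lemma}\label{lem:slope}
There is $\eta\in(0,\pi/8)$, depending only on $\alpha$ and $M$, with the following property. Let $f$ be a continuous density with $1/M\le f\le M$, $R\ge1/M$ and $|\mu|\le\eta$. Then $\mu_\alpha\in[-\pi+3\eta,-3\eta]$ and
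\[
c\le\frac{I(\mu,\nu;f)}{\nu-\mu_\alpha}\le C
\qquad\text{for }\nu\in J:=[-\pi+2\eta,-2\eta],\ \nu\ne\mu_\alpha.
\]
\end{lemma}

\begin{proof}
First let $\mu=0$. For $\nu\in(-\pi,0)$ we have $I(0,\nu;f)=|\sin\nu|\,(\kappa V(\nu)-\alpha R)$, where
\[
V(\nu)=\int_{-\pi}^\nu\frac{\sin(\nu-x)}{|\sin\nu|}f(x)\,dx,\qquad
V'(\nu)=\frac1{\sin^2\nu}\int_{-\pi}^\nu|\sin x|f(x)\,dx.
\]
Hence $(1-\cos\nu)V'(\nu)\in[1/M,M]$. Since $V(\nu)\to0$ as $\nu\downarrow-\pi$, integration gives $V(\nu)/\cot(|\nu|/2)\in[1/M,M]$. The equation $V(\mu_\alpha)=\alpha R/\kappa$ therefore forces $\mu_\alpha\in[-\pi+4\eta,-4\eta]$ for a suitable $\eta$. On $[-\pi+\eta,-\eta]$, both $|\sin\nu|$ and $V'(\nu)$ are bounded above and away from zero. The mean value theorem gives the slope bound on this interval, and a rotation by at most $\eta$ gives the general case.
\end{proof}

\subsection{Densities with prescribed mean and expectile}

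The density $f_*(x)=(2+\cos x)/(4\pi)$ has mean resultant $1/4$. Let $q_*\in(-\pi,0)$ be its expectile, and fix $\theta>0$ with $4\theta<\min\{\pi+q_*,-q_*\}$. For $|\nu-q_*|<\theta$, put
\[
\tau(\nu)=-\frac{I(0,\nu;f_*)}{\kappa\sin\nu},\qquad\text{so that}\quad|\tau(\nu)|\le C|\nu-q_*|.
\]
Let $J_1=[-\pi+\theta,-\pi+2\theta]$ and $J_2=[0,1]$. The functions $1,\cos,\sin$ are linearly independent on every interval. So for $t\in\mathbb R$, $w\in\mathbb C$ and $l=1,2$ there is a smooth real function $v_l[t,w]$, supported on the arc $J_l$ and real-linear in $(t,w)$, with
\[
\int v_l[t,w](x)\,dx=t,\qquad\int e^{-ix}v_l[t,w](x)\,dx=w.
\]
For real $m$, let $w_1,w_2$ solve
\[
w_1+w_2=(e^{-im}-1)/4,\qquad(1-\alpha)w_1+\alpha w_2=-\kappa G(m;f_*),
\]
which is possible because $\alpha\ne1/2$, and set $u_m=f_*+v_1[0,w_1]+v_2[0,w_2]$. Then $u_m-f_*$ is a linear combination of four fixed smooth functions with integral zero. Its coefficients extend to entire functions of $m$ that vanish at $m=0$.

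For a smooth function $\Lambda$ supported in $(-\theta,\theta)$, let $b$ be the periodic function with $b(y-\pi)=\Lambda(y)\sin y$ for $|y|\le\pi$. Define the linear operator
\[
D\Lambda=b''+b-v_2\bigl[\textstyle\int b,\,0\bigr].
\]

\begin{lemma}\label{lem:family}
Let $|m|<\theta$ and $|\nu-q_*|<\theta$, and suppose that $f=u_m+D\Lambda$ is positive. Then $f$ is a density with mean resultant $e^{im}/4$. Its expectile equals $\nu$ if
\begin{equation}\label{eq:prescribe}
\Lambda(m)+\Lambda'(m)\,\frac{\sin m\,\sin(\nu-m)}{\sin\nu}=\tau(\nu).
\end{equation}
\end{lemma}

\begin{proof}
The function $D\Lambda$ is orthogonal to $1,\cos,\sin$, so the first equation for $w_1,w_2$ gives the first assertion. The arc $[m-\pi,\nu]$ contains $J_1$ and misses $J_2$. By \eqref{eq:cut} and the second equation,
\[
I(m,\nu;u_m)=I(m,\nu;f_*)+\Im\bigl(e^{i\nu}((1-\alpha)w_1+\alpha w_2)\bigr)=I(0,\nu;f_*).
\]
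A primitive of $\sin(\nu-x)(b''+b)(x)$ is $\sin(\nu-x)b'(x)+\cos(\nu-x)b(x)$, and $b$ vanishes near $\nu$. Therefore
\begin{align*}
\kappa^{-1}I(m,\nu;D\Lambda)&=\sin(\nu-m)\,b'(m-\pi)+\cos(\nu-m)\,b(m-\pi)\\
&=\Lambda(m)\sin\nu+\Lambda'(m)\sin m\,\sin(\nu-m).
\end{align*}
Thus \eqref{eq:prescribe} says that $I(m,\nu;f)=0$. Since $\nu\in(m-\pi,m)$, it is the expectile.
\end{proof}

Where $\Lambda$ is locally constant, the expectile therefore depends only on the value of $\Lambda$ at the mean direction. If $\Lambda$ oscillates on a scale that the data cannot resolve, this value is hard to learn, even when the oscillations are known.

\section{Lower bounds}

We use Le Cam's method with two priors on $\mathcal F$; see \citet[Section~2.7.4]{Ts:2009}. If $\mu_\alpha(0)=q_*$ under one prior and $\mu_\alpha(0)=q_*+\Delta$ under the other, with $0<\Delta<\pi$, and if the two mixture laws of the sample have total variation distance at most $1/2$, then $\mathcal R_n\ge\Delta/4$.

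Fix a smooth function $\chi$ supported in $(-\theta,\theta)$ and equal to $1$ near $0$. Fix also a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals $1$ on $[-1/2,1/2]^d$. For a small $h>0$ and $j\in\mathbb Z^d$, define the cell $Q_j=h(j+[-1/2,1/2)^d)$ and the larger cube $S_j=h(j+(-1,1)^d)$. Only $O(h^{-d})$ of these cubes meet $[-1,1]^d$, and each has design probability at most $h^d$. We call the class of $j$ modulo $2$ its colour. There are $k=2^d$ colours, and cubes $S_j$ of the same colour are disjoint.

For coefficients $|\xi_j|\le1$, put
\begin{equation}\label{eq:field}
m_\xi(z)=\delta\sum_j\xi_j\,\phi(z/h-j),\qquad\delta=c_0h^s.
\end{equation}
Here $c_0\in(0,1)$ is a small constant that is chosen last; in this section, $C$ and $O(\cdot)$ do not depend on it. We have $|m_\xi|\le k\delta$ and $\|m_\xi\|_s\le Cc_0$. Hence $\rho=e^{im_\xi}/4$ satisfies (A2). Condition (A1) holds whenever $\|f_z-f_*\|_\beta\le Cc_0$.

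\subsection{Smooth perturbations at the antipode}

\begin{proposition}\label{prop:lower12}
One has $\mathcal R_n\ge cn^{-\min\{r_1,r_2\}}$.
\end{proposition}

\begin{proof}
Let $\eps=n^{-\min\{r_1,r_2\}}$, $H=\eps^{1/\gamma}$ and $\nu(z)=q_*+c_0^2\eps\,\phi(z/H)$, where the factor $\phi$ is omitted if $\gamma=\infty$. The function $\nu$ is admissible in (A3). Write $\tau_z=\tau(\nu(z))$. Then $\tau_z=O(c_0^2\eps)$, and $\tau_z=0$ at design points outside $[-H,H]^d$.

\medskip\noindent\emph{Case 1: $r_1\le r_2$.}
Compare $f_z=f_*$ with $f_z=f_*+\tau_zD\chi$. By Lemma~\ref{lem:family}, the expectiles are $q_*$ and $\nu(z)$, and $\mu\equiv0$ in both models. The $\chi^2$-divergence for one observation is at most $Cc_0^4\eps^2H^d=Cc_0^4/n$. The claim follows for small $c_0$.

\medskip\noindent\emph{Case 2: $r_2<r_1$.}
Now $d/s>2+d/\gamma$. Take $h=\eps^{1/s}$ in \eqref{eq:field}, so that
\[
\delta=c_0\eps,\qquad\tau_z=O(c_0\delta),\qquad h\le H,\qquad nh^d\le1.
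\]
Following the idea of \citet{RTLV:2009}, we correlate two nuisance functions under one prior but not under the other. Let $\xi_j,\zeta_j$ be independent uniform signs, and put
\[
\omega(m,\nu)=m+\frac{\sin m\,\sin(\nu-m)}{\sin\nu}.
\]
Then $\omega(0,\nu)=0$ and $\partial_m\omega(m,\nu)=2+O(|m|)$. For $z\in Q_j$, write $m=m_\xi(z)$, and let $m^\pm$ be the value of $m$ when $\xi_j$ is set to $\pm1$. Thus $m^+-m^-=2\delta$. Let $\tilde\chi(y)=y\chi(y)$ and
\[
f_z=u_m+\lambda_0D\chi+\lambda_1D\tilde\chi,
\]
where the coefficients depend on a type assigned to the cell:
\begin{align*}
\text{type 0:}&\quad\lambda_1=\frac{\zeta_j\tau_z}{2\delta},&\lambda_0&=-\lambda_1\omega(m,q_*),\\
\text{type 1:}&\quad\lambda_1=\frac{2\xi_j\tau_z}{\omega(m^+,\nu(z))-\omega(m^-,\nu(z))},&\lambda_0&=\tau_z-\lambda_1\omega(m,\nu(z)).
\end{align*}
In both types $\lambda_1=O(c_0)$ and $\lambda_0=O(\delta)$, so (A1) holds. By Lemma~\ref{lem:family}, the expectile is $q_*$ in type~0 and $\nu(z)$ in type~1. Giving all cells type~0, or all cells type~1, defines two priors on $\mathcal F$.

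We need two properties. First, in both types $\lambda_0$ and $\lambda_1$ have mean zero over $(\xi_j,\zeta_j)$ when the other signs are fixed. Second, the denominator in type~1 is $4\delta(1+O(\delta))$. So, uniformly for $z\in Q_j$,
\begin{equation}\label{eq:mainterm}
f_z=f_*+\frac{\varsigma_j\tau_z}{2\delta}D\tilde\chi+O(\delta),
\end{equation}
where $\varsigma_j=\zeta_j$ in type~0 and $\varsigma_j=\xi_j$ in type~1.

Change the types from 0 to 1 in $k$ steps, one colour at a time. The intermediate models need not satisfy (A3). In a given step, condition on $Z_1,\dots,Z_n$ and on the signs of all other colours. For $j$ of the current colour, the type of $Q_j$ and the signs $(\xi_j,\zeta_j)$ affect $f_z$ only for $z\in S_j$. The conditional law of the angles therefore factorizes over these disjoint cubes and their common complement. A factor can change only if $Q_j$ meets $[-H,H]^d$, which leaves $O((H/h)^d)$ indices.

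Suppose that $S_j$ contains $t$ design points. If $t\le1$, the factor is unchanged by the first property. If $t\ge2$, use \eqref{eq:mainterm} at each of the $t$ points. The product of the main terms has the same average over $(\xi_j,\zeta_j)$ before and after the step. The two joint densities thus differ by at most $C^t\delta$. Both are at least $M^{-t}$, so their squared Hellinger distance is at most $C^t\delta^2$, with a larger $C$.

Squared Hellinger distance is subadditive over products and jointly convex. For one step it is therefore at most
\[
C(H/h)^d\,\delta^2\sum_{t\ge2}\binom nt(Ch^d)^t\le Cn^2H^dh^d\delta^2
=Cc_0^2\,n^2\eps^{2+d/\gamma+d/s}=Cc_0^2.
\]
The triangle inequality over the $k$ steps bounds the total variation distance by $Cc_0\le1/2$. Le Cam's method applies with $\Delta=c_0^2\eps$.
\end{proof}

\subsection{Oscillating perturbations at the antipode}

For the third bound, the coefficients $\xi_j$ are drawn from one of two disjoint finite sets, with distributions that share many moments. We would like $\Lambda(m_\xi(z))$ to indicate which set was used. This is impossible at some $z$, because the bumps overlap and different coefficients can give the same value of $m_\xi(z)$. The next lemma, proved in the appendix, limits these near-coincidences at all $z$ simultaneously. A polynomial of bounded degree can then correct for them.

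\begin{lemma}\label{lem:nodes}
For each $k\ge2$ there is $c_k\in(0,1)$ such that the following holds for every integer $L\ge2$, with $\sigma=c_kL^{-2k^2-1}$. There are sets $A_1,\dots,A_k\subset[0,1]$, each consisting of $L$ points at mutual distance at least $1/(2L)$, such that for every $p\le k$ and every $v\in\mathbb R^k$ with $v_p=1$ the set
\[
E(p,v)=\bigl\{x_p:\ x,x'\in A_1\times\dots\times A_k,\ x_p\ne x_p',\ |v^\top(x-x')|<\sigma\bigr\}
\]
has at most $2k-2$ elements.
\end{lemma}

\begin{proposition}\label{prop:lower3}
Let $k=2^d$ and $a=(2k^2+1)(2+\beta)+2k$. Then $\mathcal R_n\ge cn^{-r_3}(\log n)^{-a}$. The bound holds even if $\mathcal F$ is restricted to models with constant expectile.
\end{proposition}

\begin{proof}
Take $h=n^{-1/(2s+d)}$ in \eqref{eq:field}, so that $nh^d\delta^2\le1$. Apply Lemma~\ref{lem:nodes} with $L=\lceil\log_2n\rceil+2$, and number the colours $1,\dots,k$. A coefficient $\xi_j$ of colour $p$ will take values in $A_p$.

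\medskip\noindent\emph{The priors.}
Write $A_p=\{t_1,\dots,t_L\}$. The divided-difference weights $\prod_{l'\ne l}(t_l-t_{l'})^{-1}$ annihilate all polynomials of degree at most $L-2$. Normalizing their positive and negative parts gives probability measures $\pi_{p,0}$ and $\pi_{p,1}$ on $A_p$ with disjoint supports and equal moments up to order $L-2$. Let $\iota_p$ be the indicator of the support of $\pi_{p,1}$. Under prior~0 the $\xi_j$ are independent with laws $\pi_{p,0}$, according to their colours. Under prior~1 they are independent with laws $\pi_{p,1}$.

\medskip\noindent\emph{The densities.}
Fix $z\in Q_j$, where $j$ has colour $p$. At most one bump of each colour is nonzero at $z$. So $m_\xi(z)=\delta\,v(z)^\top x$, where $v(z)\in[0,1]^k$ lists the values of these bumps and $x$ lists their coefficients. Here $v_p(z)=1$ and $x_p=\xi_j$. Let $P_z$ be the Lagrange polynomial that interpolates $\iota_p$ on $E(p,v(z))$, with $P_z=0$ if this set is empty. The Lagrange formula gives
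\[
1+|P_z(t)|\le B:=2k(6L)^{2k}\qquad(t\in\mathbb C,\ |t|\le2).
\]

Put $w=\sigma\delta$. If $|m_\xi(z)-m_{\xi'}(z)|<w$, then either $\xi_j=\xi_j'$ or both lie in $E(p,v(z))$. In both cases $(\iota_p-P_z)(\xi_j)=(\iota_p-P_z)(\xi_j')$. Hence there is a step function that, for every $\xi$, equals $(\iota_p-P_z)(\xi_j)$ on the open interval of radius $w/2$ about $m_\xi(z)$, and that vanishes outside these intervals. Convolve it with a fixed smooth probability kernel scaled to $[-w/4,w/4]$. The result $\Gamma_z$ does not depend on $\xi$, is measurable in $z$ and is supported in $|y|\le(k+1)\delta$. Its $l$th derivative is bounded by $C_lBw^{-l}$.

Now set
\[
\Delta=\frac{c_0w^{2+\beta}}{B\delta},\qquad
\Lambda_{z,\xi}=\tau(q_*+\Delta)\bigl(P_z(\xi_j)\chi+\Gamma_z\bigr),\qquad
f_{z,\xi}=u_{m_\xi(z)}+D\Lambda_{z,\xi}.
\]
The same formula is used under both priors. Note that $B\Delta\le\delta$ and $\Delta\asymp n^{-r_3}(\log n)^{-a}$. The $l$th derivative of $\Gamma_z(y)\sin y$ is bounded by $C_lB\delta w^{-l}$, which gives $\|D\Gamma_z\|_\beta\le CB\delta w^{-2-\beta}$. Therefore $\|f_{z,\xi}-f_*\|_\beta\le Cc_0$, and (A1) holds. By construction,
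\begin{equation}\label{eq:flat}
\Lambda_{z,\xi}(y)=\tau(q_*+\Delta)\,\iota_p(\xi_j)\qquad\text{for }|y-m_\xi(z)|<w/4.
\end{equation}
Lemma~\ref{lem:family} now shows that (A2) holds, that $\mu_\alpha\equiv q_*$ under prior~0, and that $\mu_\alpha\equiv q_*+\Delta$ under prior~1.

\medskip\noindent\emph{The distance between the mixtures.}
Change the laws of the coefficients one at a time. Fix $j$, of colour $p$, and fix the values of all other coefficients. Let $f_z^t$ be the function given by the formula for $f_{z,\xi}$ with $\xi_j=t\in\mathbb C$. It is entire in $t$ and integrates to one. The norm bound above also applies at $t=0$, so $f_z^0\ge1/M$ is a density. Since $B\Delta\le\delta$,
\[
\|f_z^t-f_z^0\|_0\le C\delta\,\I_{\{z\in S_j\}}\qquad(|t|\le2).
\]
Let $\mathcal L(t)=\prod_{l=1}^nf^t_{Z_l}(X_l)/f^0_{Z_l}(X_l)$, and let $\Ex_0$ refer to the model $f_z^0$. For $|t|\le2$,
\[
\Ex_0|\mathcal L(t)|^2=\Bigl(1+\Ex\int\frac{|f_Z^t-f_Z^0|^2}{f_Z^0}\Bigr)^n\le\exp(Cnh^d\delta^2)\le C.
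\]
By Cauchy's formula on $|t|=2$, the coefficients of $\mathcal L(t)=\sum_l\mathcal L_lt^l$ satisfy $\Ex_0|\mathcal L_l|\le C2^{-l}$. The moments of $\pi_{p,0}$ and $\pi_{p,1}$ agree up to order $L-2$ and all lie in $[0,1]$. Thus
\[
\Ex_0\Bigl|\int\mathcal L\,d(\pi_{p,1}-\pi_{p,0})\Bigr|\le C\sum_{l\ge L-1}2^{-l}\le C/n.
\]
Average over the other coefficients and sum over $j$. The two mixtures have total variation distance $O(h^{-d}/n)=o(1)$, and Le Cam's method completes the proof.
\end{proof}

\begin{remark}[Scope of the lower bounds]\label{rem:scope}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The design enters only through upper bounds on the probabilities of cubes. Both propositions therefore hold for every fixed design with a bounded density, with constants depending on the bound.

\item One may replace $f_*$ by any positive real-analytic density with $R>0$, provided that $M$ is large enough and the constants may depend on $f_*$. After a rotation, $1/4$ is replaced by $R$, and analyticity in $m$ is used only near zero. In particular, the bounds hold in every $\|\cdot\|_\beta$-neighbourhood of a von Mises density, however concentrated.

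\item Proposition~\ref{prop:lower3} does not rely on discontinuity in the covariate. With $a+(2k^2+1)s$ in place of $a$, it remains true if $f_z(x)$ must be smooth in $(z,x)$ and each function $z\mapsto\int_{-\pi}^xf_z$, $|x|\le\pi$, must have $\|\cdot\|_s$-norm at most $M$.

To see this, multiply $\Delta$ by $\sigma^s$. Take a smooth partition of unity $(\vartheta_l)$ made of translates of a fixed bump scaled to diameter $c\sigma h$, and a design point $z_l$ in each support that meets the cube. Replace $\Lambda_{z,\xi}$ by $\sum_l\vartheta_l(z)\Lambda_{z_l,\xi}$. For small $c$, we have $|m_\xi(z)-m_\xi(z_l)|<w/4$ on the support of $\vartheta_l$, so \eqref{eq:flat} gives the same two constant expectiles. The primitives of $D\Lambda_{z_l,\xi}$ are $O(B\Delta/\sigma)=O(c_0(\sigma h)^s)$, which gives the H\"older bound. Finally, $\xi_j$ still acts only on $S_j$, so the distance bound is unchanged.
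\end{enumerate}
\end{remark}

\section{Estimation of conditional circular expectiles}

We now prove the upper bound in Theorem~\ref{thm:main}. We may assume $\beta\le1$, since replacing $\beta>1$ by $1$ enlarges $\mathcal F$ and leaves $\min\{r_1,r_2,r_3\}$ unchanged. Split the data into four equal parts, numbered $0,\dots,3$, and let $n$ now denote the size of each part. Put $\eps=n^{-\min\{r_1,r_2,r_3\}}$ and $\delta=\eps^{1/(1+\beta)}$. Then
\begin{equation}\label{eq:three}
n\eps^{2+d/\gamma}\ge1,\qquad n^2\eps^{2+d/\gamma+d/s}\ge1,\qquad n\delta^{2+d/s}\ge1.
\end{equation}

Part~0 is used to choose the origin of the circle. Take $\eta$ from Lemma~\ref{lem:slope}. By (A2), there is a constant $H_0\le1$ such that $\rho$ oscillates by at most $\eta/(4M)$ on $W_0=[-H_0,H_0]^d$. By Chebyshev's inequality, $\bar\rho=(nH_0^d)^{-1}\sum_le^{iX_l}\I_{\{Z_l\in W_0\}}$ lies within $\eta/(4M)$ of its mean, except on an event of probability $O(1/n)$. This event contributes $O(\eps)$ to the risk. Outside it, $\operatorname{dist}(\arg\bar\rho,\mu(z))\le\eta$ on $W_0$. We condition on part~0, rotate the remaining angles by $-\arg\bar\rho$, and rotate the final estimate back. Since $\mathcal F$ is rotation invariant, we may assume $|\mu(z)|\le\eta$ on $W_0$.

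Let $H=H_0\eps^{1/\gamma}$, $W=[-H,H]^d$ and $N=nH^d$, so that $N^{-1/2}\le C\eps$. Write $\langle g\rangle$ for the average of $g$ over $W$, and $\|g\|^2=\langle|g|^2\rangle$. For $j=1,2,3$, put
\[
\A_jF=\frac1N\sum_{l\text{ in part }j}\I_{\{Z_l\in W\}}F(Z_l,X_l).
\]
This has mean $\langle\int F(z,x)f_z(x)\,dx\rangle$ and variance at most $N^{-1}\langle\int|F(z,x)|^2f_z(x)\,dx\rangle$. By \eqref{eq:cut}, the unknown cut enters the localized estimating equation only through functionals of the form
\[
T(\varphi)=\bigl\langle\varphi(z)\,G(\mu(z);f_z)\bigr\rangle.
\]
The following proposition, proved in the appendix, estimates them.

\begin{proposition}\label{prop:cut}
There is a bounded function $\Xi(z,x)$, computed from parts 1 and 2, such that $\hat T(\varphi)=\A_3[\varphi\,\Xi]$ satisfies
\[
\Ex|\hat T(\varphi)-T(\varphi)|\le C\eps\|\varphi\|_0
\]
for every fixed bounded measurable $\varphi:W\to\mathbb C$.
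\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:lower12} and~\ref{prop:lower3} give the lower bound. For the upper bound, let $U(u)$ be the vector of monomials in $u\in[-1,1]^d$ of degree at most $\lceil\gamma\rceil-1$, with $U=1$ if $\gamma=\infty$. Let $\Theta$ be the compact set of polynomials in their span that map $[-1,1]^d$ into $J$. For $x\in[-\pi,\pi)$, put $\psi(\nu,x)=\sin(\nu-x)(\alpha+\kappa\I_{\{x\le\nu\}})$. Writing $u=z/H$, define for $p\in\Theta$
\begin{align*}
\Phi(p)&=\bigl\langle U(u)\,I(\mu(z),p(u);f_z)\bigr\rangle,\\
\hat\Phi(p)&=\A_3\bigl[U(u)\psi(p(u),x)\bigr]+\kappa\Im\hat T\bigl(U(u)e^{ip(u)}\bigr).
\end{align*}
Let $\hat p$ be a measurable minimizer of the continuous function $|\hat\Phi|$ on $\Theta$. The estimator is $\hat p(0)$.

\medskip\noindent\emph{Uniform approximation of $\Phi$.}
The first term of $\hat\Phi(p)$ has mean $\langle U(u)I(0,p(u);f_z)\rangle$. The function $\psi$ is $1$-Lipschitz in $\nu$. So the functions being averaged form a Lipschitz parametric class whose envelope and Lipschitz constant are at most $C\I_{\{z\in W\}}$. By the bracketing maximal inequality \citep[Example~19.7 and Corollary~19.35]{VV:1998}, the expected supremum of the empirical process over such a class is at most a constant times the $L^2$-norm of the envelope, here $CH^{d/2}$. The expected uniform error of the first term is thus at most $CN^{-1/2}$.

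For the second term, expand each coordinate of $U(u)e^{ip(u)}$ as a power series $\sum_\lambda c_\lambda(p)u^\lambda$. The coefficients of $p$ are bounded on $\Theta$, so comparison with the exponential series gives $\sum_\lambda\sup_{p\in\Theta}|c_\lambda(p)|\le C$. Apply Proposition~\ref{prop:cut} to each monomial $u^\lambda$. Together with \eqref{eq:cut}, this yields
\begin{equation}\label{eq:uniform}
\Ex\sup_{p\in\Theta}|\hat\Phi(p)-\Phi(p)|\le C\eps.
\end{equation}

\medskip\noindent\emph{Inversion.}
By Lemma~\ref{lem:slope} and (A3), the restriction of $\mu_\alpha$ to $W_0$ takes values in $[-\pi+3\eta,-3\eta]$ and has $\|\cdot\|_\gamma$-norm at most $C$, or is constant. Let $p^*$ be the Taylor polynomial of $u\mapsto\mu_\alpha(Hu)$ at $0$ in the span of $U$. Its error on $[-1,1]^d$ is $O(\eps)$. Hence $p^*\in\Theta$, and $|\Phi(p^*)|\le C\eps$ by Lemma~\ref{lem:slope}. The minimality of $\hat p$ and \eqref{eq:uniform} give $\Ex|\Phi(\hat p)|\le C\eps$.

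Using Lemma~\ref{lem:slope} again, there is a function $A$ with values in $[c,C]$ such that
\[
\Phi(\hat p)=\bigl\langle A(z)U(u)(\hat p(u)-\mu_\alpha(z))\bigr\rangle
=\bigl\langle A(z)U(u)(\hat p-p^*)(u)\bigr\rangle+O(\eps).
\]
The smallest eigenvalue of $\langle AUU^\top\rangle$ is bounded away from zero. So all coefficients of $\hat p-p^*$ are bounded by $C(|\Phi(\hat p)|+\eps)$. Since $p^*(0)=\mu_\alpha(0)$, the theorem follows.
\end{proof}

\begin{remark}[Known mean direction]\label{rem:known}
If the function $\mu$ is known, the first term in \eqref{eq:Xi} below, with $\hat m=\mu$, gives an unbiased estimator of $T(\varphi)$ with variance at most $\|\varphi\|_0^2/N$. Only the first inequality in \eqref{eq:three} is then needed, and the proof gives the rate $n^{-r_1}$. This is optimal by the two models in Case~1 of Proposition~\ref{prop:lower12}, taken with $\eps=n^{-r_1}$, since both have $\mu\equiv0$. The exponents $r_2$ and $r_3$ are therefore due entirely to the unknown cut.
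\end{remark}

\subsection{Consequences and open questions}

Proposition~\ref{prop:lower3} uses only constant expectile functions. It therefore applies to every parametric model for $\mu_\alpha$ that contains the constants, as long as the rest of the distribution is restricted only by (A1) and (A2). Uniform $n^{-1/2}$-consistency in such a model requires $s\beta\ge d/2$. Linear expectile regression has no such requirement, because its identification function does not contain the mean.

Three questions remain. We have not determined the logarithmic factor when $r_3<\min\{r_1,r_2\}$, and we have not tried to make $a$ small. Our estimator uses the uniform design, so the rate for an unknown design density is open, although the lower bounds apply by Remark~\ref{rem:scope}(i). The estimator also uses $\gamma,s,\beta$ and $M$, and we do not study adaptation to them.

\appendix
\section{Proofs of Lemma~\ref{lem:nodes} and Proposition~\ref{prop:cut}}

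\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
Choose all points independently, with the $l$th point of each set uniform on $[(l-1)/L,(l-1/2)/L]$. The separation condition then holds, and each point has density at most $2L$.

Suppose that $|E(p,v)|\ge2k-1$ for some $p$ and $v$. Fewer than $k$ pairs $(x,x')$ involve at most $2k-2$ points of $A_p$. We can therefore successively select $k$ pairs $(x^{(l)},x'^{(l)})$ as in the definition of $E(p,v)$, such that $x_p^{(l)}$ is not the $p$th coordinate of either vector in an earlier pair. Form the $k\times k$ matrix with rows $x^{(l)}-x'^{(l)}$. Since $v_p=1$, its $p$th column is within distance $\sqrt k\,\sigma$ of the span of the other columns.

There are at most $kL^{2k^2}$ ways to choose $p$ and the indices of all points in such a selection. Fix one, and condition on the sets other than $A_p$. The span of the other columns then lies in a fixed hyperplane. Each entry of the $p$th column involves a point that does not occur in the preceding entries, so its conditional density given those entries is at most $2L$. The column thus has density at most $(2L)^k$, and it lies in a fixed cube of side $1/L$. It is within $\sqrt k\,\sigma$ of the hyperplane with probability at most $C_kL\sigma$.

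These finitely many events do not involve $v$. Their union has probability at most $kC_kL^{2k^2+1}\sigma=kC_kc_k$, which is less than one for small $c_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
We use a plug-in estimator with a bilinear correction, in the manner of \citet{RLTV:2008}. The correction pairs each spatial scale of the error in $\rho$ with its own bandwidth for the density at the antipode. Assume $\|\varphi\|_0\le1$.

\medskip\noindent\emph{Projections.}
Let $t_l=2^l\eps$ for $0\le l\le K$, where $K$ is determined by $\delta\le t_K<2\delta$. Take the coarsest dyadic partition of $W$ into cubes of side at most $t_l^{1/s}$. Let $\Pi_l$ be the orthogonal projection onto the piecewise polynomials of degree at most $\lceil s\rceil-1$ on this partition. Taylor's theorem gives $\|\rho-\Pi_l\rho\|\le Ct_l$, and $\Pi_l$ has rank at most $C(1+H^dt_l^{-d/s})$. For a real orthonormal basis $(e_\lambda)$ of its range, set $\hat\rho_l=\sum_\lambda\A_2[e_\lambda(z)e^{ix}]\,e_\lambda$. Then $\Ex\hat\rho_l=\Pi_l\rho$, and for every fixed $g\in L^2(W)$,
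\begin{equation}\label{eq:proj}
\Ex\|\hat\rho_l-\Pi_l\rho\|^2\le C\bigl(\eps^2+t_l^{-d/s}/n\bigr),\qquad
\Ex\bigl|\langle g\,(\hat\rho_l-\Pi_l\rho)\rangle\bigr|^2\le\|g\|^2/N.
\end{equation}
The second bound follows from $\langle g\hat\rho_l\rangle=\A_2[(\Pi_lg)(z)e^{ix}]$.

\medskip\noindent\emph{A preliminary cut.}
Compute the analogue of $\hat\rho_K$ from part~1, and project its values onto the compact convex set
\[
\{v\in\mathbb C:\ |v|\le1,\ \Re v\ge1/(2M),\ |\arg v|\le\eta\},
\]
which contains $\rho(W)$. Call the result $\tilde\rho$, and let $\hat m=\arg\tilde\rho$. By \eqref{eq:three} and \eqref{eq:proj}, $\Ex\|\tilde\rho-\rho\|^2\le C\delta^2$. Since $\arg$ is smooth on this set,
\[
|\mu-\hat m|\le C|\rho-\tilde\rho|,\qquad
\mu-\hat m=\Im\frac{\rho-\tilde\rho}{\tilde\rho}+O(|\rho-\tilde\rho|^2).
\]
Put $g_*(z)=e^{-i\hat m(z)}f_z(\pi+\hat m(z))$. By (A1),
\begin{equation}\label{eq:expand}
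G(\mu;f_z)=G(\hat m;f_z)+g_*\Im\frac{\rho-\tilde\rho}{\tilde\rho}+O(|\rho-\tilde\rho|^{1+\beta}).
\end{equation}
As $1+\beta\le2$, Jensen's inequality bounds the expected average of the remainder by $C\delta^{1+\beta}=C\eps$.

\medskip\noindent\emph{The estimator.}
If $\beta>0$, fix $b\in(1/\beta,2/\beta)$ with $b\ne d/s$, and put $w_l=2^{-bl}$. Since $2^K\asymp\delta^{-\beta}$, we have $w_K\ge c\delta^2$. Define
\[
\hat\Delta_l=\hat\rho_l-\hat\rho_{l+1}\quad(l<K),\qquad\hat\Delta_K=\hat\rho_K-\tilde\rho,
\]
and let $\Delta_l$ be the conditional mean of $\hat\Delta_l$ given part~1. Then $\sum_l\Delta_l=\Pi_0\rho-\tilde\rho$ and $\Ex\|\Delta_l\|^2\le Ct_l^2$. With $y$ the representative of $x-\pi$ in $[-\pi,\pi)$, set
\begin{equation}\label{eq:Xi}
\begin{split}
\Xi(z,x)={}&e^{-iy}\bigl(\I_{\{y\le\hat m(z)\}}-\I_{\{y\le0\}}\bigr)\\
&+\sum_{l=0}^K\frac{e^{-iy}}{w_l}\,\I_{\{0<y-\hat m(z)\le w_l\}}\,\Im\frac{\hat\Delta_l(z)}{\tilde\rho(z)}.
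\end{split}
\end{equation}
For $\beta=0$ the sum is omitted.

Given part~1, the contribution of the first term to $\hat T(\varphi)$ has mean $\langle\varphi\,G(\hat m;f_z)\rangle$ and variance at most $1/N$. If $\beta=0$, then $\delta=\eps$, and \eqref{eq:expand} completes the proof. From now on let $\beta>0$. Given parts 1 and 2, the contribution of the sum has mean
\begin{equation}\label{eq:condmean}
\sum_l\bigl\langle\varphi g_l\Im(\hat\Delta_l/\tilde\rho)\bigr\rangle,\qquad
g_l(z)=\frac1{w_l}\int_{\hat m(z)}^{\hat m(z)+w_l}e^{-iy}f_z(\pi+y)\,dy,
\end{equation}
and $|g_l-g_*|\le Cw_l^\beta$. It remains to bound three errors.

\medskip\noindent\emph{Fluctuation due to part 3.}
The conditional variance of the $l$th summand is at most $C\|\hat\Delta_l\|^2/(Nw_l)$. By \eqref{eq:proj}, the expected deviation from \eqref{eq:condmean} is at most
\[
CN^{-1/2}\sum_lt_lw_l^{-1/2}+C\sum_l\bigl(nNw_lt_l^{d/s}\bigr)^{-1/2}.
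\]
The first sum is geometric and increasing, and its last term is bounded. The second is geometric with ratio different from one, so it is at most a constant times the sum of its two extreme terms. By \eqref{eq:three},
\[
nNw_0t_0^{d/s}=H_0^d\,n^2\eps^{d/\gamma+d/s}\ge c\eps^{-2},\qquad
nNw_Kt_K^{d/s}\ge cNn\delta^{2+d/s}\ge c\eps^{-2}.
\]
The expected deviation is therefore $O(\eps)$.

\medskip\noindent\emph{Fluctuation due to part 2.}
Condition on part~1, and replace $\hat\Delta_l$ by $\Delta_l$ in \eqref{eq:condmean}. To bound the error, write $g_l=g_*+(g_l-g_*)$. The terms with $g_*$ telescope, because $\sum_l(\hat\Delta_l-\Delta_l)=\hat\rho_0-\Pi_0\rho$. Apply the second bound in \eqref{eq:proj}, and its complex conjugate, to this term and to each remaining one. The expected error is at most
\[
CN^{-1/2}\Bigl(1+\sum_lw_l^\beta\Bigr)\le C\eps.
\]

\medskip\noindent\emph{Bias.}
Finally,
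\begin{align*}
&\Ex\Bigl|\sum_l\bigl\langle\varphi g_l\Im(\Delta_l/\tilde\rho)\bigr\rangle-\bigl\langle\varphi g_*\Im((\rho-\tilde\rho)/\tilde\rho)\bigr\rangle\Bigr|\\
&\qquad\le C\|\rho-\Pi_0\rho\|+C\sum_lw_l^\beta t_l
\le C\eps\Bigl(1+\sum_{l\ge0}2^{(1-b\beta)l}\Bigr)\le C\eps,
\end{align*}
since $b\beta>1$. These three bounds and \eqref{eq:expand} prove the proposition.
\end{proof}

\end{document}
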